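\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[shortlabels]{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheoremstyle{bolddef}{}{}{\normalfont}{}{\bfseries}{.}{ }{\thmname{#1}\thmnumber{ #2}\thmnote{ (#3)}}
\newtheoremstyle{boldplain}{}{}{\itshape}{}{\bfseries}{.}{ }{\thmname{#1}\thmnumber{ #2}\thmnote{ (#3)}}
\theoremstyle{bolddef}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{boldplain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Trp}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\minimize}{\operatornamewithlimits{minimize}}
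\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\def\bA{\mathbf{A}}\def\bB{\mathbf{B}}\def\bD{\mathbf{D}}\def\bE{\mathbf{E}}
\def\bF{\mathbf{F}}\def\bG{\mathbf{G}}\def\bH{\mathbf{H}}\def\bI{\mathbf{I}}
\def\bM{\mathbf{M}}\def\bO{\mathbf{O}}\def\bP{\mathbf{P}}\def\bT{\mathbf{T}}
\def\bV{\mathbf{V}}\def\bW{\mathbf{W}}\def\bX{\mathbf{X}}\def\bY{\mathbf{Y}}
\def\bZ{\mathbf{Z}}\def\ba{\mathbf{a}}\def\bb{\mathbf{b}}\def\bc{\mathbf{c}}
\def\bd{\mathbf{d}}\def\be{\mathbf{e}}\def\bg{\mathbf{g}}\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}\def\bw{\mathbf{w}}\def\bx{\mathbf{x}}\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}\def\bxi{\boldsymbol{\xi}}\def\bPi{\boldsymbol{\Pi}}
\def\bGa{\boldsymbol{\Gamma}}
\def\cC{\mathcal{C}}\def\cK{\mathcal{K}}\def\cN{\mathcal{N}}\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}\def\cW{\mathcal{W}}\def\cY{\mathcal{Y}}

\begin{document}

\title{\bfseries\scshape The Price of Limited Memory in Large-Scale Nonconvex Minimization}
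\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\textbf{\abstractname.}
The subject of this paper is the number of evaluations that an optimization method loses by not storing an $n\times n$ matrix. For nonconvex functions with Lipschitz gradient and Hessian, full memory methods reach an $\eps$-stationary point with $O(n^{1/3}\eps^{-3/2})$ gradients, whereas accelerated gradient descent needs $O(\eps^{-7/4})$. In the regime where the first bound is the smaller one, and unless $\eps$ is exponentially small in $\sqrt n$, we show that every randomized method which keeps $S$ bits between evaluations, $n\le S\ll n^2$, requires
$\Omega(\min\{\eps^{-7/4},\,(n^2/S)^{2/3}n^{1/3}\eps^{-3/2}\})$
gradients or Hessian--vector products. Nothing is assumed about the form of the steps, the evaluations are exact, and no logarithmic factor is lost. Hence quadratic memory is necessary for the optimal complexity, and below an explicit memory threshold no method improves on accelerated gradient descent. The main tool is a random matrix whose kernel resists adaptive matrix--vector products with overwhelming probability. It also yields a lower bound for arbitrary preconditioners of limited size.
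\par\addvspace{\baselineskip}}

\section{Introduction}

We study the cost of finding an \emph{$\eps$-stationary point}, that is, a point with $\|\nabla f(\bx)\|\le\eps$, for the unconstrained problem
\begin{equation}\label{Eq:Opt}
    \minimize_{\bx\in\R^n}\, f(\bx).
\end{equation}
The objective belongs to the class $\mathcal F$ of twice differentiable, possibly nonconvex functions which have an $L_1$-Lipschitz gradient and an $L_2$-Lipschitz Hessian and satisfy $f(0)-\inf f\le\Delta$. For large $n$, the usual choice is a \emph{limited memory} quasi-Newton method such as L-BFGS \cite{Liu1989}, which builds a Hessian approximation $\bB_j$ from $m\ll n$ pairs of vectors. Kanzow and Steck \cite{Kanzow2023} combine such matrices with the regularized equation
\begin{equation}\label{Eq:Reg}
    (\bB_j+\mu_j\bI)\bd_j=-\nabla f(\bx_j).
\end{equation}
They prove global convergence, and they name quantitative results and the full memory setting as topics for further work. These two topics meet in a basic question: how many evaluations does a limited memory cost, however well it is used?

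The known bounds are best expressed through the dimensionless quantities
\begin{equation*}
    \Theta:=\Delta L_2^{1/2}\eps^{-3/2}\qquad\text{and}\qquad\kappa:=L_1(L_2\eps)^{-1/2}.
\end{equation*}
Accelerated gradient methods store a few vectors and need $O(\Theta\sqrt\kappa)=O(\eps^{-7/4})$ gradients \cite{Carmon2017,Li2023}. This is optimal if the dimension is allowed to be arbitrarily large \cite{Zhou2026,Zhang2026}. For $\kappa\gg n^{2/3}$, methods which store a full matrix do better. After the work of \cite{Doikov2023,Jiang2025}, Adil et al.\ \cite{Adil2025} reached $O(n+\Theta n^{1/3})$ gradients up to logarithms. The logarithms are absent for the lazy Newton method of Chen, Liu, Luo, and Zhang (see \cite[Prop.~A.1]{Wu2026}) and for the quasi-Newton method of Mokhtari and Patitucci \cite{Mokhtari2026}. Wu et al.\ \cite{Wu2026} proved that $\Theta n^{1/3}$ is optimal when neither the memory nor $L_1$ is restricted. None of these results excludes a method which attains $\Theta n^{1/3}$ with a handful of vectors.

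We show that there is no such method. For $\kappa\ge n^{2/3}$, and under the further conditions of Theorem~\ref{Thm:Main}, every randomized method with $S$ bits of memory needs
\begin{equation}\label{Eq:Main}
    \Omega\Big(\Theta\cdot\min\Big\{\sqrt\kappa,\ n^{1/3}\big(n^2/S\big)^{2/3}\Big\}\Big)
\end{equation}
evaluations, even if each of them also supplies a Hessian--vector product. This has the following consequences:
\begin{itemize}
\item For $\kappa\gg n^{2/3}$, a method needs $\Omega(n^2)$ bits to come within a constant factor of the full memory complexity. The storage used in \cite{Adil2025,Mokhtari2026} is therefore necessary up to logarithmic factors and the word length.
\item For $S\le n^{5/2}\kappa^{-3/4}$, the bound equals $\Theta\sqrt\kappa$. In this range, no use of the memory improves on accelerated gradient descent by more than a constant factor.
\item A method of the form \eqref{Eq:Reg} with $m$ pairs and $b$-bit numbers has $S=O(mnb)$. It needs $\Omega(\Theta\min\{\sqrt\kappa,n(mb)^{-2/3}\})$ evaluations for every update formula, scaling, and rule for $\mu_j$. If $L_1=L_2=\Delta=1$ and $n\approx\eps^{-1/4}$, this is $\eps^{-7/4}(mb)^{-2/3}$, compared to $\eps^{-19/12}$ with full memory.
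\end{itemize}
The proof also gives a result for linear systems with condition number $\kappa$. After an arbitrary preprocessing of the matrix into $S$ bits, a new right-hand side still costs $\Omega(\min\{\sqrt\kappa,n^2/S\})$ matrix--vector products. This covers the limited memory preconditioners of \cite{Morales2000}, among others.

Trade-offs between memory and evaluations have been studied for \emph{nonsmooth convex} problems, following a question of Woodworth and Srebro \cite{Woodworth2019}; see \cite{Marsden2022,Blanchard2023,Chen2023,Menart2026}. From Marsden et al.\ \cite{Marsden2022} we take the idea of forcing a method to produce many vectors near the kernel of a matrix that it cannot store. The union bound over memory states within a short time window goes back to Borodin and Cook \cite{Borodin1982}. In \cite{Marsden2022}, however, a subgradient reveals one row of the matrix. A smooth function reveals exact products with the whole matrix, and so all Krylov methods become available. Lower bounds for such products, without a memory restriction, are given in \cite{Braverman2020,Derezinski2026}. We need one whose failure probability is below $2^{-S}$, and this is the main technical contribution of the paper.

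Our objective function is closest to that of Wu et al.\ \cite{Wu2026}. They also arrange many tasks in a hierarchy, and we borrow their treatment of tasks that share a Wishart matrix: random marks, solutions computed by a polynomial, a fork over the marks, and a posterior overlap estimate. The chaining of hidden directions originates in \cite{Carmon2020}. The second new ingredient is a reduction showing that the cost of these tasks \emph{multiplies} with the cost caused by the limited memory.

Section~\ref{Sec:Model} describes the class of methods and states the main theorem. The random matrix is analyzed in Section~\ref{Sec:Ensemble}, and the reduction is proved in Section~\ref{Sec:Pert}. Section~\ref{Sec:Function} assembles the objective function, Section~\ref{Sec:Complexity} counts the evaluations, and Section~\ref{Sec:Final} discusses what remains open.

\subsubsection*{Notation}

Bold letters stand for vectors and matrices, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $\bP_{\cV}$ for the orthogonal projector onto $\cV$, $\bM^+$ for the pseudoinverse, and $\vol(\ba_1,\ldots,\ba_k)$ for the square root of the Gram determinant. The symbols $c,C$ denote positive absolute constants which may change from line to line. All maps and selections are taken to be measurable.

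Two standard facts are used repeatedly. If $\bGa\in\R^{a\times b}$, $a\ge b$, has independent standard normal entries, then \cite[Thm.~II.13]{Davidson2001}
\begin{equation}\label{Eq:Gauss}
    \Prob\big(\text{all singular values of $\bGa$ are within $\sqrt b+t$ of $\sqrt a$}\,\big)\ge1-2e^{-t^2/2}.
\end{equation}
Moreover, with the Chebyshev polynomial $T_{2j+1}$, a suitable multiple $\pi_j(\lambda)$ of $T_{2j+1}(\sqrt\lambda/3)/\sqrt\lambda$ is a polynomial of degree $j$ such that
\begin{equation}\label{Eq:Filter}
    \pi_j(0)=1\qquad\text{and}\qquad\lambda\,\pi_j(\lambda)^2\le9/(2j+1)^2\quad\text{for }\lambda\in[0,9].
\end{equation}

\section{Methods with Limited Memory}\label{Sec:Model}

\subsection{Basic Model and Main Result}

We use the model of \cite{Woodworth2019,Marsden2022}, with Hessian--vector products added to the oracle.

\begin{definition}[Method with $S$ bits]
Such a method has a random seed, independent of $f$, which it may read at any time, and a state in $\{0,1\}^S$ with a fixed initial value. In every step, the seed and the state determine a \emph{query} $(\bx,\bv)\in\R^n\times\R^n$. The next state is an arbitrary function of the seed, the current state, and the exact \emph{answer}
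$(f(\bx),\nabla f(\bx),\nabla^2f(\bx)\bv)$.
\end{definition}

Only the information carried from one evaluation to the next is restricted. Within a step, the method has unlimited time, workspace, and precision, and its queries need not lie in the span of earlier gradients. An output point can be treated as one more query.

\begin{theorem}[Lower complexity bound]\label{Thm:Main}
There is an absolute constant $c>0$ with the following property. Suppose that
\begin{equation*}
    n\le S\le cn^2,\qquad\kappa\ge n^{2/3},\qquad n\le\Theta\le\exp(c\sqrt n).
\end{equation*}
Then there is a probability distribution on $\mathcal F$ such that every method with $S$ bits, with probability at least $9/10$, queries no $\eps$-stationary point in its first
\begin{equation*}
    c\,\Theta\min\big\{\sqrt\kappa,\ n^{1/3}(n^2/S)^{2/3}\big\}
\end{equation*}
steps.
\end{theorem}

\subsection{Idea of the Construction}

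The following outline is informal. Scale the problem so that $L_2=\eps=1$, and let $d\approx n$, $k\approx S/d$, and $N=k^{1/3}$. The method has to pass about $\Theta$ \emph{stages}, each of which lowers $f$ by a constant and requires the solution of a linear system. The relevant part of the Hessian is roughly
\begin{equation*}
    \bI+N^2\big((d/k)^2\bH+\bG\bG^{\Trp}\big),
\end{equation*}
where $\bH$ and $\bG$ are independent random matrices of norm $O(1)$. The matrix $\bH$ stays fixed, but it does not fit into the memory. As a result, $cd$ consecutive queries contain fewer than $k$ independent vectors close to $\ker\bH$, whatever the method has learned before. The Lipschitz condition allows us to replace $\bG$ after an \emph{epoch} of about $N^2$ stages. Since $\bG$ is new, every stage consumes about $N$ vectors close to $\ker\bH$. An epoch therefore takes $cd$ queries, and the total is $c\,\Theta d/N^2$.

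\section{A Regularized Wishart Ensemble}\label{Sec:Ensemble}

From now on, $d$ and $k$ are powers of two with $k\le d/8$, and $d$ exceeds a sufficiently large absolute constant. Put $p:=d/4$ and $\mu:=(k/d)^2$. We let $\bH:=\bZ\bZ^{\Trp}$, where $\bZ\in\R^{d\times2p}$ has a density proportional to
\begin{equation}\label{Eq:Ensemble}
    \det(\bZ\bZ^{\Trp}+\mu\bI)^{-d/2}\exp\big(-\tfrac d2\tr\bZ\bZ^{\Trp}\big).
\end{equation}
The kernel $\cU:=\ker\bH$ has dimension $d/2$ almost surely, and we abbreviate $\bP:=\bP_{\cU}$. Without the determinant, $\bH$ would be well conditioned on its range, and $\cU$ would be easy to find. The determinant pulls about half of the nonzero eigenvalues down towards the scale $\mu$.

\begin{lemma}[Spectrum]\label{Lem:Spectrum}
With probability at least $1-e^{-cd}$, the nonzero eigenvalues of $\bH$ lie in $[\mu/250,9]$.
\end{lemma}
\begin{proof}
The density \eqref{Eq:Ensemble} is a marginal of the density proportional to
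\begin{equation*}
    \exp\big(-\tfrac d2\tr\bZ\bZ^{\Trp}-\tfrac12\tr\bY^{\Trp}(\bZ\bZ^{\Trp}+\mu\bI)\bY\big),\qquad\bY\in\R^{d\times d}.
\end{equation*}
Both conditional laws are Gaussian. Thus $\bZ=(d\bI+\bY\bY^{\Trp})^{-1/2}\bGa$ and $\bY=(\bH+\mu\bI)^{-1/2}\bGa'$, where each of $\bGa,\bGa'$ has independent standard normal entries. By \eqref{Eq:Gauss}, with the stated probability, $\|\bGa'\|\le3\sqrt d$ and the singular values of $\bGa$ lie in $[\sqrt d/5,3\sqrt d]$. Then $d\bI\preceq d\bI+\bY\bY^{\Trp}\preceq10d\mu^{-1}\bI$, which gives the claim.
\end{proof}

\subsection{Comparison with an Ensemble of Lower Rank}

We shall compare $\bH$ with a matrix of rank $p$. Let $a_j:=\pi^{j/2}/\Gamma(j/2)$ and $A_j:=a_1\cdots a_j$. For $0\le r\le d'$, let $\nu_{d',r}$ be the image of the Lebesgue measure on $\R^{d'\times r}$ under $\bZ\mapsto\bZ\bZ^{\Trp}$, divided by $A_r$. The eigenvalue density of Wishart matrices \cite[Sec.~3.2]{Muirhead1982} is equivalent to the formula
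\begin{equation}\label{Eq:Weyl}
    \int g\,d\nu_{d',r}=\frac{A_{d'}}{A_{d'-r}}\int_{\lambda_1>\dots>\lambda_r>0}\bar g(\lambda)\,V(\lambda)\prod_i\lambda_i^{(d'-r-1)/2}\,d\lambda
\end{equation}
for $g\ge0$. Here $V(\lambda):=\prod_{i<j}|\lambda_i-\lambda_j|$, and $\bar g(\lambda)$ is the orthogonally invariant average of $g$ over the matrices with nonzero eigenvalues $\lambda$. For $l\in\{0,p\}$, $3p\le d'\le d$, and a positive definite $\bD\in\R^{d'\times d'}$, define
\begin{equation}\label{Eq:F}
    F_l(\bD):=\int\det(\bM+\bD)^{-(3p+l)/2}\exp\big(-\tfrac d2\tr\bM\big)\,d\nu_{d',d'-3p+l}(\bM).
\end{equation}

\begin{lemma}[Comparison of integrals]\label{Lem:Compare}
There is a number $\gamma_0$, depending only on $p$, such that $F_p(\bD)\le\gam_0F_0(\bD)$ for all $d'$ and $\bD$. For $d'=d$, we also have $F_p(\mu\bI)\ge e^{-12dk}\gamma_0F_0(\mu\bI)$.
\end{lemma}
\begin{proof}
Substitute $\bM=\bD^{1/2}\bM'\bD^{1/2}$ and apply \eqref{Eq:Weyl}. For $l=p$, denote the $p$ smallest nonzero eigenvalues of $\bM'$ by $z$ and the other $d'-3p$ by $u$. Let $g(\bM'):=\exp(-\frac d2\tr\bD\bM')$ and $w(z):=V(z)\prod_iz_i^{p-1/2}(1+z_i)^{-2p}$. Up to the common factor $A_{d'}\det(\bD)^{d'/2-3p}$, the values $F_0(\bD)$ and $F_p(\bD)$ are
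\begin{gather*}
    \frac1{A_{3p}}\int\bar g(u)V(u)\prod_ju_j^{-1/2}(1+u_j^{-1})^{-3p/2}\,du,\\
    \frac1{A_{2p}}\iint_{\max z<\min u}\bar g(u,z)V(u)\prod_ju_j^{-1/2}(1+u_j^{-1})^{-2p}\prod_{i,j}\Big(1-\frac{z_i}{u_j}\Big)w(z)\,du\,dz,
\end{gather*}
where the variables are ordered. Since $\bar g(u,z)\le\bar g(u)$, the first claim holds with the finite constant $\gamma_0:=(A_{3p}/A_{2p})\int w(z)\,dz$.

Now let $d'=d$ and $\bD=\mu\bI$, so that $\bar g(u,z)=\exp(-\frac{d\mu}2(\sum u_j+\sum z_i))$. Substitute $x_j=\mu u_j$ and $y_i=1/z_i$, and bound $(1+u_j^{-1})^{-3p/2}$ by $1$. This gives
\begin{equation}\label{Eq:Ratio}
    \frac{F_p(\mu\bI)}{\gamma_0F_0(\mu\bI)}\ge\E\bigg[\prod_je^{-d\mu/(2x_j)}\prod_ie^{-d\mu/(2y_i)}\prod_{i,j}\Big(1-\frac\mu{x_jy_i}\Big)_+\bigg].
\end{equation}
Here $x,y\in(0,\infty)^p$ are independent, and each has a density proportional to
\begin{equation}\label{Eq:Gas}
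    V(y)\prod_iy_i^{-1/2}e^{-\Phi(y_i)}\qquad\text{with}\quad0\le\Phi'\le d/2,
\end{equation}
namely $\Phi(t)=\frac d2t$ for $x$ and $\Phi(t)=\frac d2\log(1+t)$ for $y$.

We need two estimates for \eqref{Eq:Gas}. Put $\tau:=2k/d$. For either of the nondecreasing functions $\xi(t)=t/(t+\tau)$ and $\xi(t)=\min\{t/\tau,1\}^{3/4}$, integration by parts has no boundary terms and yields
\begin{equation*}
    \E\bigg[\sum_i\Big(\xi'(y_i)-\frac{\xi(y_i)}{2y_i}\Big)+\sum_{i<j}\frac{\xi(y_i)-\xi(y_j)}{y_i-y_j}\bigg]=\E\sum_i\Phi'(y_i)\xi(y_i)\le\frac{d^2}8.
\end{equation*}
For the first function, the left-hand side is at least $\frac\tau2\Sigma^2-\frac12\Sigma$, where $\Sigma:=\E\sum_i(y_i+\tau)^{-1}$. Hence
\begin{equation*}
    \Sigma\le\tau^{-1}+d/(2\sqrt\tau)\le\bar\Sigma:=d\sqrt{d/k}.
\end{equation*}
For the second function, it is at least $\frac1{4\tau}\E\sum_{y_i<\tau}(\tau/y_i)^{1/4}-\frac p{2\tau}$. Hence $\E\sum_i(\tau/y_i)^{1/4}\le3p+dk\le2dk$. Since $\log(1+t)\le4t^{1/4}$, this implies $\E\sum_i\log(1+\tau/y_i)\le8dk$.

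Restrict the expectation in \eqref{Eq:Ratio} to the set where all variables exceed $\tau$, and translate all of them by $\tau$. The translation leaves $V$ unchanged. It multiplies the density \eqref{Eq:Gas} by at least $\exp(-\frac12\sum_i\log(1+\tau/y_i)-pd\tau/2)$. Furthermore, $\mu/\tau^2=1/4$, and $\log(1-t)\ge-2t$ on $[0,1/4]$. By Jensen's inequality and independence, the logarithm of \eqref{Eq:Ratio} is at least
\begin{equation*}
    -2\Big(4dk+\frac{dk}4+\frac{d\mu}2\bar\Sigma\Big)-2\mu\bar\Sigma^2\ge-12dk.\qedhere
\end{equation*}
\end{proof}

By a \emph{strategy} we mean a deterministic rule which requests products $\bH\bv_1,\bH\bv_2,\ldots$, where each $\bv_j$ depends only on the earlier products. We may assume that the requests are orthonormal. The next result says that a strategy is very unlikely to find many more than $k$ Ritz values below $\mu$.

\begin{theorem}[Exponential moment]\label{Thm:Moment}
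Let $\bV\in\R^{d\times t}$, $t\le d/4$, contain the orthonormal requests of a strategy, and let $\bT:=\bV^{\Trp}\bH\bV$. Then
\begin{equation*}
    \E\det(\bI+\mu\bT^{-1})^{d/8}\le e^{12dk}.
\end{equation*}
\end{theorem}
\begin{proof}
For $l\in\{0,p\}$, let $\Prob_l$ be the law obtained by normalizing the measure in \eqref{Eq:F} with $d'=d$ and $\bD=\mu\bI$. The law of $\bH$ is $\Prob_p$. Complete $\bV$ to an orthonormal basis in a way that depends only on the observed products. In this basis,
\begin{equation*}
    \bH=\begin{bmatrix}\bT&\bB^{\Trp}\\\bB&\bB\bT^{-1}\bB^{\Trp}+\bM\end{bmatrix},
\end{equation*}
where $\bT$ and $\bB$ are observed and the Schur complement $\bM$ is not.

Consider first one request under $\nu_{d',r}$, and write $\theta,\bb$ in place of $\bT,\bB$. The squared length $\theta$ of the first row of $\bZ$ carries the measure $a_r\theta^{r/2-1}d\theta$. Rotate this row onto the first axis. The rest of the first column is then $\bb/\sqrt\theta$, and the remaining block is a factor of $\bM$. Since $A_r=a_rA_{r-1}$, the measure $\nu_{d',r}$ becomes
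\begin{equation*}
    \theta^{(r-d'-1)/2}\,d\theta\,d\bb\,d\nu_{d'-1,r-1}(\bM).
\end{equation*}
The last factor is invariant under orthogonal conjugation, and a further product with $\bH$ is equivalent to a product with $\bM$. We can therefore iterate. If $\mathbf t$ denotes the list of the $t$ observed pairs $(\theta,\bb)$, then $\nu_{d,r}$ becomes $\det(\bT)^{(r-d-1)/2}\,d\mathbf t\,d\nu_{d-t,r-t}(\bM)$.

Next, $\tr\bH-\tr\bM$ is a function of $\mathbf t$, and so is the positive definite matrix
\begin{equation*}
    \bD:=\mu\bI+\bB\big(\bT^{-1}-(\bT+\mu\bI)^{-1}\big)\bB^{\Trp},
\end{equation*}
which satisfies $\det(\bH+\mu\bI)=\det(\bT+\mu\bI)\det(\bM+\bD)$. Integrating out $\bM$, we see that the densities $\varrho_l$ of $\mathbf t$ under $\Prob_l$ have the ratio
\begin{equation*}
    \frac{\varrho_p(\mathbf t)}{\varrho_0(\mathbf t)}=\frac{F_0(\mu\bI)}{F_p(\mu\bI)}\cdot\frac{F_p(\bD)}{F_0(\bD)}\cdot\Big(\frac{\det\bT}{\det(\bT+\mu\bI)}\Big)^{p/2}.
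\end{equation*}
By Lemma~\ref{Lem:Compare}, $\det(\bI+\mu\bT^{-1})^{p/2}\varrho_p\le e^{12dk}\varrho_0$. Integration over $\mathbf t$ finishes the proof.
\end{proof}

\subsection{Finding Vectors Near the Kernel}

For a subspace $\cV\subseteq\R^d$, let $\sigma_1\ge\sigma_2\ge\ldots$ be the singular values of $\bP\bP_{\cV}$. The numbers $s_i:=(1-\sigma_i^2)^{1/2}$ are the sines of the principal angles between $\cU$ and $\cV$.

\begin{definition}[Alignment]
The subspace $\cV$ is \emph{$\phi$-aligned} if $s_1\cdots s_k\le\phi^k$.
\end{definition}

Alignment is preserved when $\cV$ is enlarged. If $\ba_1,\ldots,\ba_k$ are independent vectors in one of the spaces $\cU,\cV$, and each is within distance $\eta$ of the other space, then
\begin{equation}\label{Eq:Hadamard}
    s_1\cdots s_k\le\eta^k/\vol(\ba_1,\ldots,\ba_k).
\end{equation}
Indeed, shrinking the first space to the span of the $\ba_i$ can only increase the sines. Their product is then the volume of the components orthogonal to the other space, divided by $\vol(\ba_1,\ldots,\ba_k)$, and Hadamard's inequality applies.

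\begin{theorem}[Alignment is unlikely]\label{Thm:Align}
There is an absolute constant $\phi\in(0,1/4)$ such that, for every strategy with at most $d/8$ requests, the span $\cV$ of the requests satisfies
\begin{equation*}
    \Prob\big(\|\bH\|\le9\text{ and $\cV$ is $\phi$-aligned}\big)\le128^{-dk}.
\end{equation*}
\end{theorem}
\begin{proof}
Assume that there are exactly $t=d/8$ orthonormal requests, collected in $\bV$. Then $s_1,\ldots,s_k$ are the smallest singular values of $(\bI-\bP)\bV$. Suppose that the event occurs. Discard the $s_i$ above $1/4$ and round the others up to powers of two (very small ones if $s_i=0$). We obtain $k'\le k$ integers $b_i\ge2$ with
\begin{equation*}
    |b|:=b_1+\dots+b_{k'}\ge k\log_2\big(1/(4\phi)\big),
\end{equation*}
and a matrix $\bO\in\R^{t\times k'}$ with orthonormal columns such that $\|(\bI-\bP)\bV\bO\bD^{-1}\|\le1$, where $\bD:=\operatorname{diag}(2^{-b_i})$.

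For each $b$, fix a maximal $1$-separated set of matrices with orthonormal columns in the norm $\|\cdot\bD^{-1}\|$. The balls of radius $1/2$ around its elements have disjoint interiors and lie in the spectral norm ball of radius $3/2$. Comparing volumes, the set has at most $3^{tk}2^{t|b|}$ elements. One of them, say $\tilde\bO$, satisfies
\begin{equation}\label{Eq:Net}
    \|(\bI-\bP)\bV\tilde\bO\bD^{-1}\|\le2.
\end{equation}

Now fix $b$ and $\tilde\bO$, and let $j:=d/(8k)-1$. Extend the strategy by requesting the columns of $\bH^i\bV\tilde\bO$ for $i=0,\ldots,j$. It then has at most $d/4$ requests, and their span contains the columns of $\bF:=\pi_j(\bH)\bV\tilde\bO$. If \eqref{Eq:Net} holds and $\|\bH\|\le9$, then \eqref{Eq:Filter} and $\|\bD\|\le1/4$ give
\begin{equation*}
    \bF^{\Trp}\bH\bF\preceq2304\,\mu\bD^2\qquad\text{and}\qquad\bF^{\Trp}\bF\succeq\tilde\bO^{\Trp}\bV^{\Trp}\bP\bV\tilde\bO\succeq\tfrac34\bI.
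\end{equation*}
By eigenvalue interlacing, the matrix $\bT$ of the extended strategy then satisfies
\begin{equation*}
    \det(\bI+\mu\bT^{-1})\ge\mu^{k'}\det(\bF^{\Trp}\bF)/\det(\bF^{\Trp}\bH\bF)\ge2^{2|b|-12k}.
\end{equation*}
By Theorem~\ref{Thm:Moment} and Markov's inequality, this has probability at most $C^{dk}2^{-d|b|/4}$. Summing over $\tilde\bO$ gives $C^{dk}2^{-d|b|/8}$. At most $2^{|b|}$ tuples have a given sum $|b|$, so summing over $b$ gives $(C\phi)^{dk/16}$. It remains to choose $\phi$ small.
\end{proof}

We fix this $\phi$ for the rest of the paper and simply say \emph{aligned}. The following application to linear systems is not needed later.

\begin{corollary}[Limits of preconditioning]
Let $S\ge d$ and $\kappa\ge1$. Suppose that every symmetric $\bA\in\R^{d\times d}$ with $\bI\preceq\bA\preceq\kappa\bI$ is assigned a string of $S$ bits. Suppose that a randomized solver, given this string and a standard normal vector $\bb$, uses $t$ products with $\bA$ and returns $\hat\bx$ with $\|\hat\bx-\bA^{-1}\bb\|\le\frac\phi8\|\bb\|$ with probability at least $1/2$. Then $t+1\ge c\min\{\sqrt\kappa,d^2/S\}$.
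\end{corollary}
\begin{proof}
Let $k$ be the least power of two with $k\ge S/d$ and $1+18000/(\phi\mu)\le\kappa$. If there is no such $k\le d/8$, the claim is trivial. Put $\bA:=\bI+2000\bH/(\phi\mu)$. On the event of Lemma~\ref{Lem:Spectrum}, this matrix is admissible and $\|\bA^{-1}-\bP\|\le\phi/8$. Run the solver on $k$ independent vectors $\bb_i$ and request each output. Given the earlier runs, with probability at least $1/4$ the $i$th run succeeds, $\|\bb_i\|\le2\sqrt d$, and $\bP\bb_i$ has distance at least $\sqrt d/2$ from the span of its predecessors. If this happens for all $i$, the requests span an aligned space by \eqref{Eq:Hadamard}. Thus alignment and $\|\bH\|\le9$ occur with probability at least $4^{-k}/2>2^S128^{-dk}$. Theorem~\ref{Thm:Align} and a union bound over the strings force $k(t+1)>d/8$.
\end{proof}

\section{Random Perturbations of the Ensemble}\label{Sec:Pert}

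We now define the quadratic function that belongs to one epoch. Fix the absolute constants
\begin{equation*}
    \rho:=\phi/8,\qquad\eps_0:=\rho/40,\qquad\gamma:=5+1000/\rho.
\end{equation*}

\begin{assumption}[Parameters]\label{Asm:Param}
The number $N\ge8$ is a power of two, and
\begin{equation*}
    k=N^3\le c_0d,\qquad\Lambda=C_1N^2,\qquad K=C_2N^2,\qquad R=C_3N^2.
\end{equation*}
Here $C_1,C_2,C_3,1/c_0$ are absolute powers of two, each sufficiently large in terms of the preceding ones.
\end{assumption}

Let $\bG\in\R^{d\times(d/2-d/N)}$ and $\bE\in\R^{d\times R}$ have independent centered normal entries of variance $1/d$, independent of $\bH$. Set
\begin{equation*}
    \bM:=\mu^{-1}\bH+\bG\bG^{\Trp},\qquad\bW:=\bP\bG\bG^{\Trp}\bP,\qquad\cN:=\ker\bM=\cU\cap\ker\bG^{\Trp}.
\end{equation*}
Almost surely, $\dim\cN=d/N$. Write $\bPi:=\bP_{\cN}$, and let $\bx_1^*,\ldots,\bx_R^*$ be the columns of $\bX:=\sqrt N\,\bPi\bE$. These are the vectors that the method will be asked to find.

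\subsection{The Quadratic Subproblems}

For $\bxi=(\bx,\bw)\in\R^d\times\R^R$, let $Q:=Q^0+Q^1$, where
\begin{equation*}
    Q^0(\bxi):=\frac12\|\bx\|^2+\frac\Lambda{2\mu}\bx^{\Trp}\bH\bx+\frac\gamma2\|\bw\|^2,\qquad
    Q^1(\bxi):=\frac\Lambda2\|\bG^{\Trp}\bx\|^2-\sqrt N\,\bx^{\Trp}\bE\bw.
\end{equation*}
The variable $\bw$ acts as a lever: a force of constant size on $w_i$ will move $\bx$ close to $\bx_i^*$.

Fix a maximal $(\rho/40)$-separated set $\mathcal X\subseteq\R^d$ and put $j_0:=\lceil360N/\rho\rceil$. The \emph{center} $\bc_i$ is a point of $\mathcal X$ nearest to $\sqrt N\,\pi_{j_0}(\bW)\bP\bE\be_i$. This definition has two purposes. Given $\bH$ and $\bE$, a center can be computed from $j_0$ products of $\bG\bG^{\Trp}$ with vectors in $\cU$. Moreover, by comparison of volumes, a ball of radius $\rho/4$ contains at most $21^d$ points of $\mathcal X$, so a center carries little information for a method that is already close to it.

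\begin{lemma}[Solutions of the subproblems]\label{Lem:Quadratic}
Fix $\bH$ as in Lemma~\ref{Lem:Spectrum}. With probability at least $1-Ce^{-d/(32N)}$:
\begin{enumerate}[(a),itemsep=0pt]
\item the singular values of $\bX$ lie in $[1/2,2]$;
\item $Q(\bxi)\ge\|\bxi\|^2/4$ for all $\bxi$;
\item for all $i$, the $\bx$-component of the minimizer of $Q(\bxi)-\gamma w_i$ is within $\rho/40$ of $\bx_i^*$, and $\|\bc_i-\bx_i^*\|\le\rho/20$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $R\le d/(16N)$. In an orthonormal basis of $\cN$, the matrix $\bX$ is a $(d/N)\times R$ Gaussian matrix with variance $N/d$. Hence \eqref{Eq:Gauss} gives (a) and $\|\bG\|,\|\bE\|\le3$ with the stated probability.

Let $\bB:=\bG^{\Trp}\bP\bG$ and $\bGa:=\bB^{-1/2}\bG^{\Trp}\bP\bE$. Then $\bGa$ is independent of $\bG$, $\|\bGa\|\le\|\bE\|$, and $\bE^{\Trp}\bW^+\bE=\bGa^{\Trp}\bB^{-1}\bGa$. If $\bO$ is an orthonormal basis of the range of $\bGa$, then $d(\bO^{\Trp}\bB^{-1}\bO)^{-1}$ is a standard $R\times R$ Wishart matrix with $d/N+R$ degrees of freedom \cite[Thm.~3.2.11]{Muirhead1982}. By \eqref{Eq:Gauss}, we may assume that its eigenvalues are at least $d/(4N)$, and so
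\begin{equation}\label{Eq:Wplus}
    \bE^{\Trp}\bW^+\bE\preceq36N\bI.
\end{equation}

The rest is deterministic. We have $\|\bG^{\Trp}\bP\bx\|^2\le2\|\bG^{\Trp}\bx\|^2+18\|(\bI-\bP)\bx\|^2$ and $\mu^{-1}\bH\succeq(\bI-\bP)/250$. Thus $\bM\succeq c(\bI-\bP+\bW)$. Both sides have kernel $\cN$, and therefore $\bE^{\Trp}\bM^+\bE\preceq CN\bI$. Write $(\bI+\Lambda\bM)^{-1}=\bPi+\bY$. Then $0\preceq\bY\preceq\bI$ and $\bY\preceq\bM^+/\Lambda$, so for large $C_1$,
\begin{equation*}
    N\|\bY\bE\|^2\le N\|\bE^{\Trp}\bY\bE\|\le(\rho/200)^2,\qquad N\bE^{\Trp}(\bPi+\bY)\bE\preceq5\bI.
\end{equation*}
The last bound gives $\sqrt N\bx^{\Trp}\bE\bw\le\frac14\bx^{\Trp}(\bI+\Lambda\bM)\bx+5\|\bw\|^2$, which proves (b). The minimizer in (c) satisfies
\begin{equation*}
    \bx=(\bX+\sqrt N\bY\bE)\bw,\qquad\big(\gamma\bI-N\bE^{\Trp}(\bPi+\bY)\bE\big)\bw=\gamma\be_i.
\end{equation*}
Hence $\|\bw-\be_i\|\le5/(\gamma-5)=\rho/200$ and $\|\bx-\bx_i^*\|\le\rho/40$. Finally, \eqref{Eq:Filter} and \eqref{Eq:Wplus} show that $\|\sqrt N\pi_{j_0}(\bW)\bP\bE\be_i-\bx_i^*\|\le18N/(2j_0+1)\le\rho/40$. Rounding to $\mathcal X$ adds at most $\rho/40$.
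\end{proof}

\subsection{The Cost of a Solution}

In this subsection $\bH$ and $\bE$ are fixed and known, and strategies request products with $\bG\bG^{\Trp}$. The first lemma adapts \cite[Lem.~5.1 and 5.2]{Wu2026} to a kernel that lies in a prescribed subspace.

\begin{lemma}[Posterior overlap]\label{Lem:Overlap}
Let $\cW$ be the span of the first $t\le d/4$ requests. If $\by\perp\cW$ is a function of the observed products, then the conditional expectation of $\|\bPi\by\|^2$ given these products is at most $4\|\by\|^2/N$.
\end{lemma}
\begin{proof}
For each request $\bv$, reveal first $\bG^{\Trp}\bv$ and then $\bG(\bG^{\Trp}\bv)$. It suffices to condition on this larger set of data. Let $\cY:=\bG^{\Trp}\cW$. The data are adaptively chosen linear measurements of $\bG$. By induction, the unobserved part $\bP_{\cW^\perp}\bG\bP_{\cY^\perp}$ is conditionally an isotropic Gaussian matrix, and $\bG^{\Trp}$ is almost surely injective on $\cW$. The space $\cK:=\{\bx\in\cU:\bP_{\cY}\bG^{\Trp}\bx=0\}$ is known, has dimension at least $d/4$, and meets $\cW$ only in $0$. So $\cK':=\bP_{\cW^\perp}\cK$ has dimension at least $d/4$. Since $\bP_{\cY^\perp}\bG^{\Trp}$ vanishes on $\cW$,
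\begin{equation*}
    \cN':=\bP_{\cW^\perp}\cN=\{\bx\in\cK':\bP_{\cY^\perp}\bG^{\Trp}\bx=0\}.
\end{equation*}
The conditional law of $\cN'$ is therefore invariant under orthogonal maps of $\cK'$, and $\dim\cN'\le d/N$. Finally, $\by\perp\cW$ implies $\|\bPi\by\|\le\|\bP_{\cN'}\by\|$.
\end{proof}

Applied to every request, this estimate would allow a strategy to find about $d/N$ of the vectors $\bx_i^*$. The point of the next result is that, without alignment, only $k$ directions need to be charged.

\begin{theorem}[Reduction to alignment]\label{Thm:Reduction}
Suppose that a strategy first makes $k_0\le d/8$ requests in $\cU$, and then at most $d/8$ arbitrary requests. Let $\cV$ be the span of the latter, and let $\mathcal E$ be the event that $\cV$ is not aligned and Lemma~\ref{Lem:Quadratic}(a) holds. Then
\begin{equation*}
    \E\big[1_{\mathcal E}\cdot\#\{i:\dist(\bx_i^*,\cV)\le\rho\}\big]\le256\,(k_0+2\phi^{-2}k)/N.
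\end{equation*}
\end{theorem}
\begin{proof}
We build a subspace $\cC\subseteq\cU$ alongside the strategy. Initially, it is the span $\cC_0$ of the first $k_0$ requests. Orthonormalizing these requests and using Lemma~\ref{Lem:Overlap}, we get $\E\tr(\bPi\bP_{\cC_0})\le4k_0/N$.

Let $\cV_j$ be the span of the first $j$ arbitrary requests. Before the $j$th of them is answered, we try to enforce
\begin{equation}\label{Eq:Invariant}
    \dist(\bP\bv,\cC)\le\phi^{-1}\|(\bI-\bP)\bv\|\qquad\text{for all }\bv\in\cV_j.
\end{equation}
As long as some $\bv$ violates \eqref{Eq:Invariant}, scale it so that $\dist(\bP\bv,\cC)=1$, and add the unit vector $\bu:=\bP\bv-\bP_{\cC}\bv$ to $\cC$. We stop for good after $k$ additions in total.

Consider a vector $\bu$ added at request $j$. It is a function of the earlier products, and it is orthogonal to a space for which \eqref{Eq:Invariant} holds on $\cV_{j-1}$. Thus $|\bu^{\Trp}\bv|\le\phi^{-1}\|(\bI-\bP)\bv\|$ for $\bv\in\cV_{j-1}$. It follows that there is a vector $\bz\perp\cU$ with $\|\bz\|\le\phi^{-1}$ and $\bu-\bz\perp\cV_{j-1}$. Also $\bu-\bz\perp\cC_0$ and $\bPi\bz=0$. By Lemma~\ref{Lem:Overlap}, the conditional expectation of $\|\bPi\bu\|^2$ is at most $8\phi^{-2}/N$. Summing over the additions, the final space satisfies
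\begin{equation}\label{Eq:Trace}
    \E\tr(\bPi\bP_{\cC})\le4(k_0+2\phi^{-2}k)/N.
\end{equation}

Suppose that $k$ additions are made, with pairs $(\bv_i,\bu_i)$. The $\bu_i$ are orthonormal, and the matrix $(\bu_i^{\Trp}\bv_j)$ is triangular with unit diagonal. Hence $\vol(\bv_1,\ldots,\bv_k)\ge1$. Since $\dist(\bv_i,\cU)<\phi$, the space $\cV$ is aligned by \eqref{Eq:Hadamard}.

On $\mathcal E$, therefore, \eqref{Eq:Invariant} holds on all of $\cV$. If $\bv\in\cV$ and $\|\bx_i^*-\bv\|\le\rho$, then $\dist(\bx_i^*,\cC)\le\rho+\phi^{-1}\rho\le1/4$, and so $\|\bP_{\cC}\bx_i^*\|\ge1/4$. On the other hand, $\sum_i\|\bP_{\cC}\bx_i^*\|^2\le4\tr(\bPi\bP_{\cC})$ because $\bX\bX^{\Trp}\preceq4\bPi$. The claim now follows from \eqref{Eq:Trace}.
\end{proof}

\section{The Hard Objective Function}\label{Sec:Function}

The subproblems are put in sequence by a smooth binary counter. Let $h$ be an integer with $K\le2^h$ and $h\le c_0\sqrt d$, and consider the complete binary tree of height $h$. Its nodes are binary strings, the root is $\emptyset$, and the children of $\alpha$ are $\alpha0$ and $\alpha1$. The leaves have height $0$ and are called \emph{stages}; they are ordered from left to right. The nodes of height $\log_2K$ are called \emph{epochs}, so each epoch has $K$ stages. In addition to $\bH$, we draw independently:
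\begin{itemize}[itemsep=0pt]
\item for each epoch $J$, a pair $(\bG_J,\bE_J)$ as in Section~\ref{Sec:Pert}, which defines $Q_J^1$, $\bx_{J,i}^*$, and $\bc_{J,i}$;
\item for each stage $\alpha$, a uniform \emph{mark} $i_\alpha\in\{1,\ldots,R\}$; we write $\bc_\alpha:=\bc_{J,i_\alpha}$ if $\alpha$ belongs to $J$;
\item for each node $\alpha$, a uniform \emph{target} $\bu_\alpha$ in the unit ball of $\R^{d_0}$, where $d_0:=2h+\log_2d+10$.
\end{itemize}
The outcome is called \emph{regular} if $\bH$ is as in Lemma~\ref{Lem:Spectrum}, the conclusions of Lemma~\ref{Lem:Quadratic} hold for every epoch, and any $k$ of the vectors $\bx_{J,i}^*$ with distinct pairs $(J,i)$ have volume at least $4^{-k}$. Regularity does not depend on the marks or the targets.

\begin{lemma}[Regularity]\label{Lem:Regular}
The outcome is regular with probability at least $0.99$.
\end{lemma}
\begin{proof}
Since $d/N\ge d^{2/3}$, the first two conditions fail with probability at most $e^{-cd}+C2^he^{-d^{2/3}/32}$. For the third, condition on $\bH$ and fix a list of $k$ pairs. For the $j$th vector, let $\by_j$ be its component orthogonal to its predecessors from the same epoch. Let $b_j\|\by_j\|^2$ be its squared distance from the span of all predecessors. Lemma~\ref{Lem:Quadratic}(a) gives $\|\by_j\|\ge1/2$, so the volume is at least $2^{-k}(b_1\cdots b_k)^{1/2}$.

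The matrices $\bX_J$ are independent, and their laws are invariant under orthogonal maps of $\cU$. Given the predecessors, $b_j$ is therefore either $1$ or Beta$(a,a')$ distributed with $a\ge3d/16$ and $a+a'\le d/4$. The conditional expectation of $b_j^{-d/16}$ is at most $\prod_{i=1}^{d/16}\frac{a+a'-i}{a-i}\le2^{d/16}$. Hence $\Prob(b_1\cdots b_k\le4^{-k})\le2^{-dk/16}$, and there are at most $(2^hd)^k$ lists. All failure probabilities tend to zero as $d$ grows.
\end{proof}

The counter has a block of variables $\bz_{l,b}\in\R^{d_0}$ for every height $l$ and digit $b\in\{0,1\}$. Its length scale is
\begin{equation*}
    r_l:=2^{2l/3}\quad\text{if }2^l<K,\qquad r_l:=K^{1/3}2^{2l/3}\quad\text{if }2^l\ge K.
\end{equation*}
For a node $\alpha$ of height $l$ with last digit $b$ (take $b=1$ for the root), let $\delta_\alpha:=\|\bz_{l,b}/r_l-\bu_\alpha\|$. A small value of $\delta_\alpha$ signals that $\alpha$ is finished. Fix smooth, nonincreasing, nonnegative functions $\chi,\omega,\psi$ on $[0,\infty)$, all constant near $0$, such that
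\begin{align*}
    \chi&=1\text{ on }[0,\tfrac18],&\omega'&\le-2\text{ on }[\tfrac18,\tfrac14],&\psi'&\le-2\text{ on }[\tfrac18,2],\\
    \chi&=0\text{ on }[\tfrac14,\infty),&\omega&=0\text{ on }[\tfrac12,\infty),&\psi&=0\text{ on }[3,\infty).
\end{align*}
Fix also a smooth odd function $\zeta$ with $0\le\zeta'\le1$ which is the identity on $[-1,1]$ and constant on $[2,\infty)$. Let $B:=2(1+\gamma+\psi(0)\|\chi'\|_\infty/\rho)$ and $\chi_\alpha:=\chi(\delta_\alpha)$.

We attach a function $p_\alpha(\bxi,\bz)$ to every node. For a stage $\alpha$,
\begin{equation*}
    p_\alpha:=\gamma B\big(2+\zeta(w_{i_\alpha}/B)\big)+s_\alpha\psi(\delta_\alpha),\qquad s_\alpha:=\chi\big(\|\bx-\bc_\alpha\|/\rho\big).
\end{equation*}
For a node of height $l\ge1$,
\begin{equation}\label{Eq:Recursion}
    p_\alpha:=(1-\chi_{\alpha0})p_{\alpha0}+\chi_{\alpha0}(p_{\alpha1}+D_{l-1})+r_{l-1}\omega(\delta_{\alpha0})+r_ls_\alpha\psi(\delta_\alpha),\qquad s_\alpha:=\chi_{\alpha1}.
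\end{equation}
Here $D_0:=4\gamma B+\psi(0)$ and $D_l:=2D_{l-1}+r_{l-1}\omega(0)+r_l\psi(0)$. Since $\sum_lr_l2^{-l}\le10$, induction gives $0\le p_\alpha\le D_l\le C2^l$. When the signal $s_\alpha$ is on, the term with $\psi$ pulls the counter to the target of $\alpha$. If $\alpha$ is a left child, this switches $\alpha$ off and its sibling on.

The quadratic terms are switched in the same way. For an epoch $J$ and for a node $\alpha$ above the epochs, let
\begin{equation*}
    q_J:=\frac{\zeta(\|\bxi\|^2/K^2)}{\|\bxi\|^2/K^2}\,Q_J^1(\bxi),\qquad q_\alpha:=(1-\chi_{\alpha0})q_{\alpha0}+\chi_{\alpha0}q_{\alpha1},
\end{equation*}
where the quotient equals $1$ near $\bxi=0$. The objective function is
\begin{equation}\label{Eq:Hard}
    f(\bxi,\bz):=Q^0(\bxi)+q_\emptyset(\bxi,\bz)+\sum_{l,b}\frac{\|\bz_{l,b}\|^2}{2r_l}-p_\emptyset(\bxi,\bz).
\end{equation}

\begin{lemma}[Smoothness]\label{Lem:Smooth}
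For a regular outcome, $f(0)-\inf f\le C2^h$, the gradient of $f$ is $C(d/N^2)^2$-Lipschitz, and the Hessian of $f$ is $C$-Lipschitz.
\end{lemma}
\begin{proof}
At every point, $Q^0+q_\emptyset$ is a convex combination of $Q^0$ and the $Q^0+Q_J^1$, so it is nonnegative. Hence $f\ge-D_h$, while $f(0)\le0$.

Let $M_{l,j}$ bound the $j$th derivatives of the $p_\alpha$ at height $l$. Then $M_{0,j}\le C$ for $j\le3$ and $M_{l,0}\le C2^l$. The $j$th derivatives of $\chi(\delta_\alpha),\omega(\delta_\alpha),\psi(\delta_\alpha)$ are at most $Cr_l^{-j}$, and $2^{2l/3}\le r_l\le2^l$. The product rule in \eqref{Eq:Recursion} yields
\begin{equation*}
    M_{l,j}\le M_{l-1,j}+C\sum_{i=1}^{j-1}2^{-2il/3}M_{l-1,j-i}+C2^{l-2jl/3},\qquad j=1,2,3.
\end{equation*}
It follows in turn that $M_{l,1}\le C2^{l/3}$, $M_{l,2}\le C$, and $M_{l,3}\le C$.

The quadratic form $Q_J^1$ has norm at most $C\Lambda$, and $q_J$ is homogeneous of degree zero for $\|\bxi\|\ge2K$. By scaling, its $j$th derivative is at most $C\Lambda K^{2-j}$ for $0\le j\le3$. Passing from height $l\ge\log_2K$ to $l+1$ multiplies the constant by at most $1+CK/r_l$, and the product of these factors is bounded. So the same estimates hold for $q_\emptyset$. It remains to note that $\Lambda\le K$ and that the Hessian of $Q^0$ has norm at most $C\Lambda/\mu\le C(d/N^2)^2$.
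\end{proof}

\begin{lemma}[Stationary points]\label{Lem:Stationary}
For a regular outcome, every point with $\|\nabla f\|\le\eps_0$ satisfies $\delta_\emptyset<1/8$.
\end{lemma}
\begin{proof}
We have $\bxi^{\Trp}\nabla q_J=2\zeta'(\|\bxi\|^2/K^2)Q_J^1$. Hence $\bxi^{\Trp}\nabla_{\bxi}(Q^0+q_\emptyset)\ge\|\bxi\|^2/2$ by Lemma~\ref{Lem:Quadratic}(b). The gradient $\nabla_{\bxi}p_\emptyset$ is a convex combination of those of the stages, so its norm is at most $B/2-1$. At the given point, therefore, $\|\bxi\|<B$. For large $C_2$ we have $B\le K$, so $\zeta$ acts as the identity wherever it occurs. Moreover, the gradient of $q_\emptyset$ with respect to any one block $\bz_{l,b}$ has norm at most $C\Lambda B^2/K\le1/2$.

Call the root \emph{selected}. If $\alpha$ is selected, call $\alpha0$ selected if $\delta_{\alpha0}>1/4$, and $\alpha1$ selected if $\delta_{\alpha0}<1/8$. If $\alpha$ is selected and has height $l$, then, near the given point, $p_\emptyset-p_\alpha$ depends neither on $\bxi$ nor on the blocks of height less than $l$.

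Let $\beta$ be the root or a child of a selected node, and let $l$ be its height. Locally, $p_\emptyset$ depends on the block of $\beta$ only through $\delta_\beta$. Write $-r_l\theta_\beta$ for the derivative with respect to $\delta_\beta$. Every contribution to $\theta_\beta$ is nonnegative, since $\chi,\omega,\psi$ are nonincreasing and $p_{\alpha1}+D_l\ge p_{\alpha0}$ for siblings of height $l$. If $\delta_\beta>0$, differentiate $f$ within this block in the unit direction pointing away from $r_l\bu_\beta$. This gives $\eps_0\ge(\delta_\beta-1)+\theta_\beta-1/2$, and thus
\begin{equation}\label{Eq:Balance}
    \delta_\beta+\theta_\beta<2.
\end{equation}
We draw two conclusions. First, if $\alpha$ is selected, then $\delta_{\alpha0}\notin[1/8,1/4]$, because otherwise the term with $\omega$ gives $\theta_{\alpha0}\ge2$. So the selected nodes form a path from the root to a stage. Second, if $\beta$ is selected and $s_\beta=1$, then $\delta_\beta<1/8$, because the term with $\psi$ gives $\theta_\beta\ge2$ for $\delta_\beta\in[1/8,2]$.

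Let $\alpha$ be the selected stage and $J$ its epoch. Let $\bA\succeq\bI/2$ be the Hessian of $Q^0+Q_J^1$, and let $\bar\bxi$ minimize $Q^0+Q_J^1-\gamma w_{i_\alpha}$. Then
\begin{equation*}
    \bg:=\nabla_{\bxi}f=\bA(\bxi-\bar\bxi)+\theta\,(\bx-\bc_\alpha,0)\qquad\text{for some }\theta\ge0.
\end{equation*}
Multiply by $\bA^{-1}$ and take the $\bx$-component. With the positive definite leading block $\bB$ of $\bA^{-1}$, we get $(\bI+\theta\bB)(\bx-\bc_\alpha)=\bar\bx-\bc_\alpha+(\bA^{-1}\bg)_{\bx}$. By Lemma~\ref{Lem:Quadratic}(c), $\|\bx-\bc_\alpha\|\le3\rho/40+2\eps_0=\rho/8$, so $s_\alpha=1$.

Now ascend the path. A selected node $\beta$ with $s_\beta=1$ has $\delta_\beta<1/8$, so it cannot be a left child. Unless it is the root, its parent therefore has the signal $\chi_\beta=1$. By induction, $\delta_\emptyset<1/8$.
\end{proof}

\section{Complexity Analysis}\label{Sec:Complexity}

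Fix a method with $S\le dk$ bits, and fix its seed. A query \emph{touches} a point $\bc\in\R^d$ if the $\bx$-component of the query point satisfies $\|\bx-\bc\|\le\rho/4$. A node is \emph{open} in stage $\alpha$ if its last leaf is $\alpha$ or a later stage. Let $f_\alpha$ be obtained from \eqref{Eq:Hard} by replacing $\chi(\delta_\beta)$, $\omega(\delta_\beta)$, and $\psi(\delta_\beta)$ with zero for all open nodes $\beta$. The formula for $f_\alpha$ contains no open target, no later mark or epoch, and only the centers of earlier stages.

We compare the actual run with an \emph{ideal run}, which starts in the first stage. If, in stage $\alpha$, the pending query does not touch $\bc_\alpha$, it is answered according to $f_\alpha$. Otherwise the stage ends, and the query is passed unanswered to the next stage. The ideal run stops when the last stage ends. Let $t_\alpha$ be the number of queries answered in stage $\alpha$, and put
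\begin{equation*}
    t_*:=\frac d{32R},\qquad T:=\frac{2^ht_*}4.
\end{equation*}

\begin{lemma}[Agreement of the runs]\label{Lem:Agree}
With probability at least $0.99$, the following holds for every $j\le T$ such that the ideal run answers a $j$th query: this is also the $j$th query of the actual run on $f$, and it satisfies $\delta_\emptyset>1/2$.
\end{lemma}
\begin{proof}
The $j$th query and the event that it is answered in stage $\alpha$ do not involve the targets that are open in $\alpha$. For each open node $\beta$, the conditional probability of $\delta_\beta\le1/2$ is thus at most $2^{-d_0}$. Since $T2^{h+1}2^{-d_0}\le2^{-9}$, we may assume that this never happens. Near a query answered in stage $\alpha$, the functions $\chi(\delta_\beta)$ and $\omega(\delta_\beta)$ then vanish for all open $\beta$. So do $s_\alpha$ and the signals of the open inner nodes, and the later stages have weight zero. Hence $f=f_\alpha$ near the query, and the claim follows by induction on $j$.
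\end{proof}

For a stage $\alpha$ of an epoch $J$, let $\mathcal A_\alpha$ be the event that the outcome is regular, the ideal run reaches $\alpha$ after answering at most $d/32$ queries in $J$, and $t_\alpha<t_*$. The next lemma combines Theorems~\ref{Thm:Align} and \ref{Thm:Reduction}. It is the only place where the memory bound is used.

\begin{lemma}[Short stages are rare]\label{Lem:Short}
$\Prob(\mathcal A_\alpha)\le1/100$ for every stage $\alpha$.
\end{lemma}
\begin{proof}
Consider the following experiment. Follow the ideal run from the beginning of $J$ to the beginning of $\alpha$. Abort if $J$ is not reached or if more than $d/32$ queries would have to be answered. Then, for each $i=1,\ldots,R$, reset the method to its state at the beginning of $\alpha$ and answer $t_*$ queries according to $f_\alpha$ with the mark $i$, whatever they touch. At most $d/16$ queries are answered in total. Let $\cV$ be spanned by the $\bx$-components of their points and directions, which are at most $d/8$ vectors.

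Let $\mathcal R$ be the event that the outcome is regular and the experiment is not aborted. Neither $\mathcal R$ nor $\cV$ depends on $i_\alpha$. On $\mathcal A_\alpha$, a query in the branch $i=i_\alpha$ touches $\bc_\alpha$, so $\dist(\bx_{J,i_\alpha}^*,\cV)\le\rho$. Therefore
\begin{equation}\label{Eq:Fork}
    \Prob(\mathcal A_\alpha)\le R^{-1}\,\E\big[1_{\mathcal R}\cdot\#\{i:\dist(\bx_{J,i}^*,\cV)\le\rho\}\big].
\end{equation}

We first bound the probability that $\mathcal R$ holds and $\cV$ is aligned. Condition on all random ingredients except $\bH$. The experiment depends on $\bH$ in three ways: through the state at the beginning of $J$, through the products of $\bH$ with the vectors spanning $\cV$, and through those centers that are touched. The last of these includes the centers of old epochs, which the method may revisit.

Cut the experiment at the first query by which the centers $\bc_{J',i}$ of $k$ distinct pairs $(J',i)$ have been touched. Let $\cV'\subseteq\cV$ be the span up to and including that query, and let $\cV':=\cV$ if there is no cut. If there is a cut, then on $\mathcal R$ there are $k$ vectors $\bx_{J',i}^*\in\cU$ within $\rho$ of $\cV'$ whose volume is at least $4^{-k}$. Since $4\rho\le\phi$, the space $\cV'$ is aligned by \eqref{Eq:Hadamard}. So on $\mathcal R$, alignment of $\cV$ implies alignment of $\cV'$ in both cases.

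A \emph{script} consists of a state and a list of fewer than $k$ entries. An entry names a query number, a pair $(J',i)$, and an index among the at most $21^d$ points of $\mathcal X$ touched by that query. There are at most
\begin{equation*}
    2^S\big(1+d\cdot2^hd\cdot21^d\big)^k\le64^{dk}
\end{equation*}
scripts. Each script defines a strategy for $\bH$ with at most $d/8$ requests. The strategy simulates the experiment from the given state, uses the listed centers from the listed queries on, and treats all other centers as untouched. On $\mathcal R$, the script that records the true state and the first touches before the cut reproduces all queries up to and including the cut. The span of its requests contains $\cV'$. By Theorem~\ref{Thm:Align} and a union bound,
\begin{equation*}
    \Prob(\mathcal R\text{ holds and $\cV$ is aligned})\le64^{dk}\,128^{-dk}\le1/200.
\end{equation*}

For the remaining part of \eqref{Eq:Fork}, condition instead on all random ingredients except $\bG_J$. This fixes the ideal run up to the beginning of $J$. The centers of the stages of $J$ before $\alpha$ can be computed in advance from $k_0\le Kj_0\le d/8$ products of $\bG_J\bG_J^{\Trp}$ with vectors in $\cU$. After that, the experiment depends on $\bG_J$ only through the products of $\bG_J\bG_J^{\Trp}$ with the vectors spanning $\cV$. Theorem~\ref{Thm:Reduction} applies, and since $k=N^3\le KN$, we obtain
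\begin{equation*}
    \Prob(\mathcal A_\alpha)\le\frac1{200}+\frac{256\,(Kj_0+2\phi^{-2}k)}{NR}\le\frac1{200}+\frac{CK}R.
\end{equation*}
The last constant depends only on $\phi$, so the right-hand side is at most $1/100$ for large $C_3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
Suppose that the ideal run answers fewer than $T$ queries. Then it passes through all stages, and at least half of the epochs take fewer than $Kt_*/2\le d/32$ queries. In each of these epochs, at least half of the stages have $t_\alpha<t_*$. For a regular outcome, at least $2^h/4$ of the events $\mathcal A_\alpha$ therefore occur. By Lemma~\ref{Lem:Short} and Markov's inequality, this has probability at most $0.04$.

Together with Lemmas~\ref{Lem:Regular}, \ref{Lem:Stationary}, and \ref{Lem:Agree}, we conclude that, with probability at least $0.94$, the outcome is regular and the first $T$ queries of the actual run satisfy $\|\nabla f\|>\eps_0$. This bound is preserved if we average over the seed and condition on regularity. Note that $T\ge c\,2^hd/N^2$.

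It remains to choose the parameters. The hypotheses imply that $n$ is as large as we wish if the constant in the theorem is small. Let $d$ be the power of two in $(n/8,n/4]$. With a large constant $C_4$, let $N$ be the least power of two such that
\begin{equation*}
    N\ge8,\qquad N^3\ge S/d,\qquad N^2\ge d/(C_4\sqrt\kappa).
\end{equation*}
Then $S\le dk$, and $k=N^3\le c_0d$ follows from $S\le cn^2$ and $\kappa\ge n^{2/3}$. The minimality of $N$ and $S\ge n$ give
\begin{equation*}
    d/N^2\ge c\min\{\sqrt\kappa,\ n^{5/3}S^{-2/3}\}.
\end{equation*}
Put $s:=C_5\sqrt{\eps/L_2}$ and $\tilde f(\by):=(\eps s/\eps_0)f(\by/s)$. A method for $\tilde f$ yields one for $f$ with the same memory, and $\|\nabla\tilde f\|>\eps$ corresponds to $\|\nabla f\|>\eps_0$. By Lemma~\ref{Lem:Smooth}, the Lipschitz constants of the gradient and the Hessian of $\tilde f$, and its initial gap, are at most
\begin{equation*}
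    C C_4^2L_1/C_5,\qquad CL_2/C_5^2,\qquad CC_5\,2^h\Delta/\Theta,
\end{equation*}
respectively. Choose $C_5$ so that the first two are at most $L_1$ and $L_2$. Then let $h$ be the largest integer for which the third is at most $\Delta$, so that $2^h$ is of order $\Theta$. The hypothesis $n\le\Theta\le\exp(c\sqrt n)$ ensures that $K\le2^h$, that $h\le c_0\sqrt d$, and that the number $d+R+2(h+1)d_0$ of variables is at most $n$. After adding variables on which $\tilde f$ does not depend, we have $\tilde f\in\mathcal F$ for every regular outcome, and $T$ has the asserted size.
\end{proof}

\section{Final Remarks}\label{Sec:Final}

Theorem~\ref{Thm:Main} shows that the gap between limited memory and full memory methods for \eqref{Eq:Opt} cannot be closed by a better update formula or globalization. This is a worst-case statement with very small constants. It does not conflict with the good behavior of regularized L-BFGS on test problems reported in \cite{Kanzow2023}. It does show that, in the range $S\le n^{5/2}\kappa^{-3/4}$, any proof of an advantage over accelerated gradient descent must use more than the Lipschitz constants of the objective.

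The bound \eqref{Eq:Main} has the order of the known upper bounds at both ends, that is, for $S\le n^{5/2}\kappa^{-3/4}$ and for $S$ of order $n^2$. Those upper bounds are stated in exact arithmetic, so the comparison of storage is up to the word length. We have not shown that the second term of \eqref{Eq:Main} is attained with $S$ bits in the intermediate range. It is also open whether the restriction $\Theta\le\exp(c\sqrt n)$, which comes from the dimension of the counter, can be removed.

{\footnotesize
\begin{thebibliography}{99}

\bibitem{Adil2025} D.~Adil, B.~Bullins, A.~Sidford, and C.~Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786, 2025.

\bibitem{Blanchard2023} M.~Blanchard, J.~Zhang, and P.~Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: Center-of-mass is Pareto-optimal. In \emph{Proc.\ COLT}, 2023.

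\bibitem{Borodin1982} A.~Borodin and S.~Cook. A time-space tradeoff for sorting on a general sequential model of computation. \emph{SIAM J.\ Comput.}, 11:287--297, 1982.

\bibitem{Braverman2020} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. In \emph{Proc.\ COLT}, 2020.

\bibitem{Carmon2017} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. ``Convex until proven guilty'': Dimension-free acceleration of gradient descent on non-convex functions. In \emph{Proc.\ ICML}, 2017.

\bibitem{Carmon2020} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math.\ Program.}, 184:71--120, 2020.

\bibitem{Chen2023} X.~Chen and B.~Peng. Memory-query tradeoffs for randomized convex optimization. In \emph{Proc.\ FOCS}, 2023.

\bibitem{Davidson2001} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces, Vol.~I}, pages 317--366. North-Holland, 2001.

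\bibitem{Derezinski2026} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

\bibitem{Doikov2023} N.~Doikov, E.~M. Chayti, and M.~Jaggi. Second-order optimization with lazy Hessians. In \emph{Proc.\ ICML}, 2023.

\bibitem{Jiang2025} R.~Jiang, A.~Mokhtari, and F.~Patitucci. Improved complexity for smooth nonconvex optimization: A two-level online learning approach with quasi-Newton methods. In \emph{Proc.\ STOC}, 2025.

\bibitem{Kanzow2023} C.~Kanzow and D.~Steck. Regularization of limited memory quasi-Newton methods for large-scale nonconvex minimization. \emph{Math.\ Program.\ Comput.}, 15:417--444, 2023. arXiv:1911.04584.

\bibitem{Li2023} H.~Li and Z.~Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. \emph{J.\ Mach.\ Learn.\ Res.}, 24, 2023.

\bibitem{Liu1989} D.~C. Liu and J.~Nocedal. On the limited memory BFGS method for large scale optimization. \emph{Math.\ Program.}, 45:503--528, 1989.

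\bibitem{Marsden2022} A.~Marsden, V.~Sharan, A.~Sidford, and G.~Valiant. Efficient convex optimization requires superlinear memory. In \emph{Proc.\ COLT}, 2022.

\bibitem{Menart2026} M.~Menart, A.~Nikolov, and O.~Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.

\bibitem{Mokhtari2026} A.~Mokhtari and F.~Patitucci. Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608, 2026.

\bibitem{Morales2000} J.~L. Morales and J.~Nocedal. Automatic preconditioning by limited memory quasi-Newton updating. \emph{SIAM J.\ Optim.}, 10:1079--1096, 2000.

\bibitem{Muirhead1982} R.~J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

\bibitem{Woodworth2019} B.~Woodworth and N.~Srebro. Open problem: The oracle complexity of convex optimization with limited memory. In \emph{Proc.\ COLT}, 2019.

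\bibitem{Wu2026} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.

\bibitem{Zhang2026} H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.

\bibitem{Zhou2026} D.~Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

\end{thebibliography}
}

\end{document}
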